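# Worst-Case Regret over Polytopes for Sparse-Plus-Low-Rank Gradients: A Threshold at Sparsity Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that every gradient in online convex optimization is an $s$-sparse vector plus a vector from an unknown $r$-dimensional subspace. We ask whether the minimax regret is the sum of the rates for the two structures alone. We study the worst case over polytopes with a given number of vertices, in unrestricted dimension. Each component has bounded loss on the polytope, and the sparse entries are bounded by the horizon $T$. In this model the rates add, up to logarithmic factors, **if and only if $s\le3$**. For $4\le s\le r$, large $r$ and $T\ge r^2$, every learner loses a factor $\exp(\Omega(\sqrt{\log r\log s}))$ against the additive benchmark. For $s\le3$, a computationally inefficient learner loses only $O(\log^{3/2}T)$, without a decomposition oracle. For $s\ge\sqrt r$ and $T\ge r^2$, the factor is $\sqrt r$ up to logarithms. The lower bound at small sparsity uses hypergraphs of large girth in exponentially large ambient dimension. The upper bound reduces the problem to spanners for $(s-1)$-sparse vectors, which behave like graph edges when $s=3$.

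## 1 Introduction

Sparsity and low rank are two standard reasons for a gradient sequence to be easier than the worst case. When a sequence is the sum of one of each kind, the natural target is the sum of the two regret bounds. This target is attainable, up to logarithms, if the learner is told the subspace or the decomposition. The difficulty is that the decomposition may be determined only in hindsight.

The paper *Adaptive Online Convex Optimization via Sparse-Low-Rank Gradient Decomposition* [SLR] introduces SLR-FTRL, which uses a decomposition oracle to compete with the better of two preconditioners. It leaves two questions open: a guarantee that exploits both structures jointly, and a lower bound from one adversary that uses both. Its Remark 4 allows that the joint rate might be smaller than the sum.

In this paper we show that the joint rate can be much larger than the sum, and we find the sparsity at which this begins. Let the domain have at most $2^n$ vertices, with $r\le n\le T$. Let the low-rank and sparse components have losses bounded by $1$ and $\varepsilon$. The separate worst-case rates are $\widetilde\Theta(\sqrt{rT})$ and $\Theta(\varepsilon\sqrt{nT})$. We study the least $\rho$ for which

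$$\mathrm{Regret}_T\le\rho\,\big(\sqrt{rT}+\varepsilon\sqrt{nT}\big)$$

can always be guaranteed. Table 1 summarizes our bounds.

**Table 1:** Bounds on $\rho$ under Assumptions 1–3. The lower bounds assume that $r$ is large and $T\ge r^2$.

| Sparsity | Lower bound | Upper bound |
|---|---|---|
| $s\le2$ | $\Omega(1)$ | $O(\log T)$ |
| $s=3$ | $\Omega(\log r/\log\log r)$ | $O(\log^{3/2}T)$ |
| $4\le s\le r$ | $\exp(\Omega(\sqrt{\log r\log s}))$ | $O(\min\{s\,r^{\frac12-\frac1{2s-2}},\sqrt r\}\log T)$ |
| $s\ge\sqrt r$ | $\Omega(\sqrt r/\log^4r)$ | $O(\sqrt r\log T)$ |

Our setting differs from the unconstrained Euclidean setting of [SLR]. With Euclidean bounds $D$ on the comparator and $G$ on the gradients, the minimax rate is $\Theta(DG\sqrt T)$ whatever the rank and sparsity. Both per-term lower bounds in [SLR] have this order on their hard instances. We therefore measure gradients by their losses on the domain, as the low-rank experts literature does. Our lower bounds concern worst-case domains, and for fixed $s\ge4$ they do not match our upper bounds.

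Our contributions are the following:

- **Joint lower bound.** Four sparse coordinates per round rule out any guarantee that is additive up to polylogarithmic factors, whatever preconditioner or algorithm is used.
- **Upper bound below the threshold.** Three sparse coordinates permit such a guarantee, with no dependence on the dimension and no incoherence assumption.
- **Trade-offs.** At $s=3$, a factor of order $h$ on the sparse term requires and permits a factor $r^{\Theta(1/h)}$ on the rank term, up to logarithms. At $s\ge\sqrt r$, we determine $\rho$ up to logarithms. Both statements are for large $r$ and $T\ge r^2$.

## 2 Related Work

### 2.1 Low-Rank Experts

Hazan et al. (2016) introduced experts with an unknown rank-$r$ loss matrix and proved the bounds $\Omega(\sqrt{rT})$ and $O(r\sqrt T)$. Koren & Livni (2017) obtained $\widetilde O(\sqrt{rT})$. For i.i.d. losses that are entrywise $\varepsilon$-close to rank $r$, Hazan et al. proved the additive bound $O(\sqrt{rT}+\varepsilon\sqrt{T\log N})$ for $N$ experts. The excess that we find is thus specific to adversarial sequences.

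Cohen & Mannor (2017) treat adversarial approximate rank through covering numbers. Foster et al. (2017) treat a supervised version through decoupling, at the cost of factors that grow with $\log N$. In our regime $\log N$ is a leading parameter, so such factors are significant.

### 2.2 Sums of Structured Losses

The closest earlier result is that of Barman et al. (2018). They add regularizers to handle a Minkowski sum of known loss sets, including sparse perturbations of a known subspace. Lemma 1 combines their idea with the second-order regularization used by Koren & Livni. Our subject is the cost of not knowing the subspace, which [SLR] delegates to an oracle.

### 2.3 Spanners, Girth and Adversarial Trees

We use several existing tools:

- the greedy spanner of Althöfer et al. (1993) and the deletion method of Erdős (1959);
- the tree adversary and the enumeration of update times of Ben-David et al. (2009);
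- online selection by leverage scores, as in Woodruff & Yasuda (2022);
- the polynomial designs of DeVore (2007).

Geometric decay along a locally tree-like hypergraph also underlies the girth bounds for linear-programming decoding (Feldman et al., 2005). Our main new steps are the two reductions that connect regret to these objects, Lemmas 3 and 5.

## 3 Preliminaries and Problem Setup

### 3.1 Notation

Throughout, $1\le r\le n\le T$, $T\ge3$, $s\ge1$ and $0<\varepsilon\le1$. Logarithms are natural and implicit constants are absolute. For a set $J$ of coordinates, $\mathbb R^J$ is the corresponding coordinate subspace and $v|_J$ is the projection of $v$ onto it. A domain $\mathcal W$ defines the seminorm

$$|v|_{\mathcal W}=\max_{w\in\mathcal W}|\langle v,w\rangle|.$$

### 3.2 Online Convex Optimization Protocol

In round $t$ the learner plays $w_t\in\mathcal W$ and then observes $g_t$. Its regret is

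$$\mathrm{Regret}_T=\max_{w\in\mathcal W}\sum_{t=1}^T\langle g_t,w_t-w\rangle.$$

Our upper bounds are deterministic and hold on every admissible sequence, so they extend to convex losses with subgradients $g_t$. Our lower bounds use linear losses and an oblivious adversary, and they hold for randomized learners.

### 3.3 Assumptions

**Assumption 1** (Polytope). *The domain is $\mathcal W=\mathrm{conv}\{w^1,\dots,w^N\}\subseteq[-1,1]^d$ with $N\le2^n$. The dimension $d$ is arbitrary.*

**Assumption 2** (Sparse-Plus-Low-Rank Structure). *There is a decomposition $g_t=L_t+S_t$ such that the $L_t$ span at most $r$ dimensions, $\|S_t\|_0\le s$, $|L_t|_{\mathcal W}\le1$ and $|S_t|_{\mathcal W}\le\varepsilon$.*

This is the noiseless case of Assumption 3 in [SLR], with a size bound on each component.

**Assumption 3** (Bounded Entries). *The same decomposition satisfies $\|S_t\|_\infty\le T$.*

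The last assumption only limits the number of scales in Lemma 4. The learner knows $\mathcal W$ and the parameters, but neither the subspace nor the decomposition.

Let $\mathcal R(r,s,n,\varepsilon,T)$ be the supremum, over domains, of the minimax expected regret. Call $(\alpha,\beta)$ *achievable* for $(r,s,T)$ if

$$\mathcal R(r,s,n,\varepsilon,T)\le\alpha\sqrt{rT}+\beta\,\varepsilon\sqrt{nT}\qquad\text{for all }n\text{ and }\varepsilon.$$

Let $\rho(r,s,T)$ be the least $\rho$ for which $(\rho,\rho)$ is achievable. It is nondecreasing in $s$.

## 4 Algorithm: FTRL over Subspace Rules

A *subspace rule of dimension $R$* maps each history $g_1,\dots,g_t$ to a subspace $V_t$, with $V_1\subseteq\dots\subseteq V_T$ and $\dim V_T\le R$. For a distribution $p$ on the vertices, write $w(p)=\sum_ip_iw^i$ and $\psi(p)=\log N+\sum_ip_i\log p_i$.

> **Algorithm 1.** The input is a finite family of rules and parameters $\eta,\gamma>0$. Each rule starts with uniform $p_1$. In round $t$:
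>
> 1. Play the average of the rules' points $w(p_t)$, weighted by Hedge, and observe $g_t$.
> 2. For each rule, choose $v_t\in V_t$ minimizing $|g_t-v_t|_{\mathcal W}$.
> 3. For each rule, let $p_{t+1}$ minimize
>
> $$\Phi_t(p)=\frac{\psi(p)}\eta+\sum_{\tau\le t}\Big(\langle g_\tau,w(p)\rangle+\frac\gamma2\langle v_\tau,w(p)-w(p_\tau)\rangle^2\Big).\tag{1}$$

### 4.1 Key Design Principle: Naming Coordinates through the Data

At most $r$ rounds enlarge the span of the $L_t$, and their sparse parts occupy at most $rs$ coordinates. Guessing these coordinates directly takes about $rs\log d$ bits. Our rules instead name a coordinate by its position in a short list computed from the gradients. Some coordinates may never appear on a list. However, a round that the named coordinates do not explain has at most $s-1$ sparse entries among those $rs$ coordinates. A spanner handles these entries.

### 4.2 Computational Complexity

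The number of rules is at least exponential in $r$. Algorithm 1 establishes minimax upper bounds and is not efficient.

## 5 Theoretical Analysis

We state the supporting lemmas, the upper bound, the lower bounds and their corollaries. All proofs are in Appendix A.

### 5.1 Supporting Lemmas

**Lemma 1** (Revealed Low-Rank Part). *Let $G,\zeta>0$. Suppose that the $v_t$ span at most $R$ dimensions, $|v_t|_{\mathcal W}\le G$ and $|g_t-v_t|_{\mathcal W}\le\zeta$. For suitable $\eta,\gamma$, update (1) has regret at most*

$$4G\sqrt{RT\log(1+T)}+\zeta\sqrt{2nT}.$$

**Lemma 2** (Aggregating Rules). *Suppose that among $K$ rules of dimension $R$, every admissible sequence has a rule with $\min_{v\in V_t}|g_t-v|_{\mathcal W}\le\zeta$ for all $t$. Then some learner has regret at most*

$$O\big(\sqrt{T(R\log T+\log K)}\big)+\zeta\sqrt{2nT}.$$

A *causal $\kappa$-spanner* of a sequence $(x_t)$ is a set $B$ of indices such that, for every $t\notin B$,

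$$x_t=\sum_{\tau\in B,\ \tau<t}a_\tau x_\tau+z\qquad\text{with }\|a\|_1\le\kappa,\ \ \|z\|_1\le1/T.\tag{2}$$

**Lemma 3** (From Spanners to Regret). *Let $s\le T$. Suppose that every sequence of at most $T$ vectors in $[-T,T]^{rs}$, each $(s-1)$-sparse, has a causal $\kappa$-spanner of size at most $M$. Then a pair with $\alpha=O(\sqrt{(s+M/r)\log T})$ and $\beta=O(1+\kappa)$ is achievable.*

**Lemma 4** (Causal Spanners). *Let $k\le D\le T^2$. Every sequence of at most $T$ vectors in $[-T,T]^D$, each $k$-sparse, has a causal $\kappa$-spanner $B$ with the following bounds.*

- *(a) If $k=1$, then $\kappa=2$ and $|B|=O(D\log T)$.*
- *(b) If $k=2$ and $1\le h\le\log T$ is an integer, then $\kappa=20h$ and $|B|=O(D^{1+1/h}\log^2T)$.*
- *(c) For any integer $1\le q\le D$, $\kappa=O(\sqrt{(kD/q)\log T})$ and $|B|=O(q^{k-1}kD\log T)$.*

For the lower bounds, define the $n\times(n+1)$ matrix $F$ by

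$$F_{ij}=\mathbf 1[j>i]-\mathbf 1[j=i].$$

**Lemma 5** (From Sparse Factorizations to Regret). *Let $0<\delta\le1$. Suppose that $x_1,\dots,x_n\in\mathbb R^r$ are $k$-sparse, that $y_1,\dots,y_{n+1}\in\mathbb R^r$, and that for all $i,j$,*

$$|\langle x_i,y_j\rangle-F_{ij}|\le\delta,\qquad\|x_i\|_\infty\|y_j\|_\infty\le n.$$

*Then $\mathcal R(r,k+1,n,\delta/2,T)\ge\frac14\sqrt{nT}$.*

### 5.2 Regret Upper Bound

**Theorem 1** (Upper Bound). *Under Assumptions 1–3:*

- *(a) For $s\le2$, a pair with $\alpha=O(\log T)$ and $\beta=O(1)$ is achievable.*
- *(b) For $s=3$ and each integer $1\le h\le\log T$, a pair with $\alpha=O(r^{1/(2h)}\log^{3/2}T)$ and $\beta=O(h)$ is achievable.*
- *(c) For all $s\ge2$, $\rho(r,s,T)=O\big(\min\{s\,r^{\frac12-\frac1{2s-2}},\sqrt r\}\log T\big)$.*

*Remark 1* (The additive benchmark). If $S_t=0$ throughout, the worst-case rate lies between $\Omega(\sqrt{rT})$ (Hazan et al., 2016) and the bound $O(\sqrt{rT\log T})$ of Lemma 1. If $L_t=0$ throughout, it is $\Theta(\varepsilon\sqrt{nT})$, by Hedge and by rescaling the 1-sparse gradients of Section A.5. If the subspace is known, Lemma 1 gives $O(\sqrt{rT\log T}+\varepsilon\sqrt{nT})$ for every $s$.

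### 5.3 Main Result: Joint Lower Bound

**Theorem 2** (Small Sparsity). *Let $k=s-1\ge2$ and $T\ge r^2$. Let $h,m\ge1$ be integers with $r\ge k(4k^2m)^{2h+1}$. Every achievable pair satisfies*

$$\alpha\ge\frac{\sqrt m}8\qquad\text{or}\qquad\beta\ge\frac14\begin{cases}h+1,&s=3,\\(s-2)^h,&s\ge4.\end{cases}$$

*Remark 2* (The two trade-offs). Fix $h$ and let $r$ grow. At $s=3$, taking $\beta\le h/4$ forces $\alpha=\Omega(r^{1/(4h+2)})$, so the exponent in Theorem 1(b) has the right order. At $s=4$, already $\beta<2^h/4$ forces the same conclusion.

**Theorem 3** (Large Sparsity). *For $r\ge2$ and $T\ge r^2$,*

$$\rho(r,s,T)=\Omega\big(\min\{s,\sqrt r\}/\log^4r\big).$$

*Remark 3* (Decomposition oracles). In the hard instances, $g_t$ is itself 1-sparse. The output $\hat S_t=g_t$, $\hat L_t=0$ therefore satisfies the oracle assumption of [SLR] with zero error, and the lower bounds hold even with that oracle. The useful decomposition, whose sparse part has small loss, depends on the future.

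### 5.4 Corollaries

**Corollary 4** (Threshold). *Under Assumptions 1–3, $\rho(r,s,T)=O(\log^{3/2}T)$ for $s\le3$. For sufficiently large $r$ and $T\ge r^2$,*

$$\rho(r,3,T)=\Omega\Big(\frac{\log r}{\log\log r}\Big),\qquad\rho(r,s,T)\ge e^{\Omega(\sqrt{\log r\log s})}\quad(4\le s\le r).$$

*Hence, for fixed $s$, $\rho$ is bounded by a polynomial in $\log T$, uniformly in $r$, if and only if $s\le3$.*

**Corollary 5** (Moderate Dimension). *For every $s$ and every domain in dimension $d$, Assumptions 1–2 permit regret*

$$O\big(\sqrt{rsT\log(dT)}+\varepsilon\sqrt{nT}\big).$$

Thus, at fixed sparsity, a superpolylogarithmic gap requires dimension superpolynomial in $T$.

## 6 Conclusion

In the worst case over polytopes, a joint guarantee of the kind sought in [SLR] can match the sum of the separate rates, up to logarithms, exactly when $s\le3$. Both reductions set aside one sparse coordinate and treat the other $s-1$ as an edge. In a graph, the coefficients needed to express an edge through others grow linearly with the distance explored. In a hypergraph they can grow exponentially. We have not determined the order of $\rho$ for fixed $s\ge4$, or whether an efficient learner attains the bound for $s\le3$.

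## A Proofs

We use four classical facts.

- **John's theorem.** An $R$-dimensional normed space has a Euclidean norm $|\cdot|$ with $\|u\|\le|u|\le\sqrt R\,\|u\|$.
- **Hedge.** With $K$ experts and losses in $[-2,2]$, its regret is at most $2\sqrt{2T\log K}$.
- **The Moore bound.** A simple graph on $P$ vertices with no cycle of length at most $2h$ has at most $P^{1+1/h}+P$ edges.
- **Khintchine's inequality.** A sum of $b$ independent uniform signs has expected absolute value at least $\sqrt{b/2}$.

We also use an identity. In a Euclidean space, let $A=\theta^2I+\sum_{\tau\in B}u_\tau u_\tau^\top$. Given $u$, put $a_\tau=u_\tau^\top A^{-1}u$ and $z=\theta^2A^{-1}u$. Direct expansion gives

$$u=\sum_{\tau\in B}a_\tau u_\tau+z,\qquad\|a\|_2^2+|z|^2/\theta^2=u^\top A^{-1}u.\tag{3}$$

### A.1 Proof of Lemma 1 (Revealed Low-Rank Part)

Let $\ell_t,u_t\in\mathbb R^N$ list the values of $g_t,v_t$ at the vertices. Then $\|u_t\|_\infty\le G$ and $\|\ell_t-u_t\|_\infty\le\zeta$. Equip the span of the $u_t$ with John's norm for $\|\cdot\|_\infty$, which is used only in the analysis.

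Let $A_t=G^2I+\sum_{\tau\le t}u_\tau u_\tau^\top$ and $\Lambda=R\log(1+T)$. By (3), $u_t=\sum_{\tau\le t}a^t_\tau u_\tau+z_t$ with

$$\sum_t\Big(\|a^t\|_2^2+\frac{\|z_t\|_\infty^2}{G^2}\Big)\le\sum_tu_t^\top A_t^{-1}u_t\le\log\frac{\det A_T}{\det A_0}\le\Lambda.\tag{4}$$

The middle step uses $u_t^\top A_t^{-1}u_t=1-\det A_{t-1}/\det A_t$. The last holds because the average eigenvalue of $A_T/G^2$ is at most $1+T$.

Put $\Delta_t=p_t-p_{t+1}$. The optimality of $p_t$ for $\Phi_{t-1}$ and Pinsker's inequality give

$$\Phi_t(p_t)-\Phi_t(p_{t+1})\le\langle\ell_t,\Delta_t\rangle-\frac{\|\Delta_t\|_1^2}{2\eta}-\frac\gamma2\sum_{\tau\le t}\langle u_\tau,\Delta_t\rangle^2.$$

Moreover,

$$\langle\ell_t,\Delta_t\rangle\le\zeta\|\Delta_t\|_1+\sum_{\tau\le t}a^t_\tau\langle u_\tau,\Delta_t\rangle+2\|z_t\|_\infty.$$

Completing squares yields

$$\Phi_t(p_t)-\Phi_t(p_{t+1})\le\frac{\eta\zeta^2}2+\frac{\|a^t\|_2^2}{2\gamma}+2\|z_t\|_\infty.$$

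Since $\langle\ell_t,p_t\rangle=\Phi_t(p_t)-\Phi_{t-1}(p_t)$ and $\Phi_0(p_1)=0$, telescoping gives, for every $p$,

$$\sum_t\langle\ell_t,p_t\rangle\le\Phi_T(p)+\sum_t\big(\Phi_t(p_t)-\Phi_t(p_{t+1})\big).$$

By (4) and Cauchy–Schwarz, the regret is at most

$$\frac n\eta+\frac{\eta\zeta^2T}2+2\gamma G^2T+\frac\Lambda{2\gamma}+2G\sqrt{T\Lambda}.$$

Take $\eta=\sqrt{2n/T}/\zeta$ and $\gamma=\sqrt{\Lambda/T}/(2G)$. $\square$

### A.2 Proof of Lemma 2 (Aggregating Rules)

We have $|g_t|_{\mathcal W}\le2$. If $\zeta>2$, Hedge over the vertices already gives the bound. Otherwise run Algorithm 1. The successful rule has $|v_t|_{\mathcal W}\le4$, so Lemma 1 applies to it with $G=4$. Every rule plays in $\mathcal W$, so aggregation adds at most $2\sqrt{2T\log K}$. $\square$

### A.3 Proof of Lemma 3 (From Spanners to Regret)

Fix an admissible decomposition and define

$$B_0=\{t:L_t\notin\mathrm{span}(L_1,\dots,L_{t-1})\},\qquad J_0=\bigcup_{t\in B_0}\mathrm{supp}\,S_t.$$

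Then $|B_0|\le r$ and $|J_0|\le rs$. For $t\notin B_0$, write $L_t=\sum_{\tau\in B_0,\,\tau<t}c_\tau L_\tau$ and set

$$E_t=g_t-\sum_\tau c_\tau g_\tau=S_t-\sum_\tau c_\tau S_\tau.\tag{5}$$

This vector is $(r+1)s$-sparse, and it agrees with $S_t$ outside $J_0$.

*Short lists.* Let $Z_t$ be the span of $g_t$ and the earlier $g_\tau$ with $\tau\in B_0$. Let $C_t$ be the union of the supports of all $(r+1)s$-sparse vectors in $Z_t$. Since $\dim Z_t\le r+1$, at most $r+1$ of these sparse vectors span all of them. Hence

$$|C_t|\le(r+1)^2s,\qquad\mathrm{supp}\,E_t\subseteq C_t.$$

The set $C_t$ is determined by $B_0$ and $g_1,\dots,g_t$.

For each $j\in J_0$ that lies in the support of some $E_t$, record the first such $t$ and the position of $j$ in the sorted list $C_t$. Let $H_t$ be the set of coordinates recorded by time $t$, and put

$$V_t^0=\mathrm{span}\{g_\tau:\tau\in B_0,\ \tau\le t\}+\mathbb R^{H_t},\qquad x_t=S_t|_{J_0}.$$

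We claim that, for every $t$,

$$g_t\equiv S_t-x_t\pmod{V_t^0}.\tag{6}$$

For $t\in B_0$, both sides are congruent to zero. For $t\notin B_0$, we have $g_t\equiv E_t$ and $E_t|_{J_0}\in\mathbb R^{H_t}$. The rest of $E_t$ equals $S_t-x_t$, which proves (6).

*The spanner.* Call $t$ *active* if $S_t\ne x_t$. An inactive round has $g_t\in V_t^0$. In an active round, $S_t$ has a nonzero entry outside $J_0$, so $x_t$ is $(s-1)$-sparse. Let $B$ be a causal $\kappa$-spanner of the active $x_t$ with $|B|\le M$, and set

$$V_t=V_t^0+\mathrm{span}\{g_\tau:\tau\in B,\ \tau\le t\}.$$

For active $t\notin B$, equations (2) and (6) give

$$g_t\equiv g_t-\sum_\tau a_\tau g_\tau\equiv S_t-\sum_\tau a_\tau S_\tau-z\pmod{V_t}.$$

Since $|z|_{\mathcal W}\le\|z\|_1$, every $g_t$ lies within $\zeta=(1+\kappa)\varepsilon+1/T$ of $V_t$.

*Counting.* The rule is specified by $B_0$, $B$ and at most $rs$ pairs of a time and a position. Include a rule for every such description, ignoring positions that do not exist. These rules have dimension $R=r+rs+M$. Since $r,s\le T$, their number satisfies $\log K=O((rs+M)\log T)$. Apply Lemma 2. The term $1/T$ in $\zeta$ contributes at most $\sqrt2$, because $n\le T$. $\square$

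### A.4 Proof of Lemma 4 (Causal Spanners)

**Parts (a) and (b).** For (a), take $h=1$. Put $\theta=1/(50hT)$ and set all entries smaller than $\theta$ in magnitude to zero. We will represent the truncated vectors with $\|a\|_1\le20h$ and error at most $\theta$. Undoing the truncation raises the error to at most $\theta+2\theta(1+20h)\le1/T$.

Divide the magnitudes in $[\theta,T]$ into geometric levels of ratio $1+1/(2h)$. Form a graph whose vertices are the pairs (coordinate, level), so that it has $P=O(Dh\log T)$ vertices. A vector with two nonzero entries specifies an edge. We also keep a *record* for each coordinate, initially zero. Process the vectors in order.

*Step 1.* Suppose that $x_t$ has two nonzero entries, at $u$ and $v$. If no path of at most $2h-1$ retained edges joins its endpoints, retain this edge, put $t$ in $B$, and move to the next vector.

Otherwise, follow such a path from the endpoint at $u$. Scale its first vector to match the entry of $x_t$ at $u$. Scale each later vector to cancel its predecessor at their common vertex. The matched entries share a level, so every coefficient has magnitude at most $(1+1/(2h))^{2h}\le3$. We obtain

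$$x_t-\sum_\tau b_\tau x_\tau=\lambda_te_v,\qquad\|b\|_1\le6h,\quad|\lambda_t|\le4T.\tag{7}$$

A vector with at most one nonzero entry satisfies (7) with $b=0$.

*Step 2.* There are three cases.

- If $|\lambda_t|\le\theta$, then (7) is the required representation.
- If $|\lambda_t|$ is larger than $\theta$ but at most twice the record of $v$, let $t'$ be the round that set this record. Substitute $\lambda_t/\lambda_{t'}$ times equation (7) for $t'$. This represents $x_t$ exactly by earlier members of $B$, with coefficient norm at most $6h+2(1+6h)\le20h$.
- Otherwise, put $t$ in $B$ and make $|\lambda_t|$ the record of $v$.

Each nonzero record lies in $[\theta,4T]$ and at least doubles when it changes. Thus Step 2 adds $O(D\log T)$ indices. For $k=1$ there are no edges and the coefficient norm is at most $2$, which proves (a).

For $k=2$, the retained graph is simple and has no cycle of length at most $2h$. By the Moore bound, Step 1 adds

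$$O(P^{1+1/h})=O\big(D^{1+1/h}h(\log T)^{1+1/h}\big)$$

indices. Bernoulli's inequality gives $h(\log T)^{1/h}\le h+\log T\le2\log T$, which proves (b).

**A selection procedure.** Consider at most $T$ vectors $u_t$ of Euclidean norm at most $U$ in dimension $R$. Start with $A=\theta^2I$. Whenever $u_t^\top A^{-1}u_t>1$, put $t$ in $B$ and add $u_tu_t^\top$ to $A$. Each addition at least doubles $\det A$, so

$$|B|\le R\log_2(1+TU^2/\theta^2).\tag{8}$$

By (3), every other vector is a combination of earlier selected vectors, with $\|a\|_1\le\sqrt{|B|}$ and Euclidean error at most $\theta$.

**Part (c).** Split the coordinates into $q$ groups of size at most $2D/q$. Assign to each vector a $k$-tuple of groups that covers its support. There are at most $q^k$ classes, each of dimension at most $2kD/q$. Apply the selection procedure within each class, with $U=T\sqrt D$ and $\theta=1/(T\sqrt D)$. Each class selects $O((kD/q)\log T)$ vectors, and the union of the selected sets has the stated properties. $\square$

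### A.5 Proof of Lemma 5 (From Sparse Factorizations to Regret)

Rescale the two families reciprocally so that all $\|y_j\|_\infty\le1$ and all $\|x_i\|_\infty\le n$.

*The domain.* There is a coordinate for each sign string $v$ of length less than $n$, and one for each pair $(\sigma,l)\in\{\pm1\}^n\times[r]$. For $\sigma,\pi\in\{\pm1\}^n$, let $j(\sigma,\pi)$ be the first position at which they differ, or $n+1$ if they are equal. Let $\mathcal W$ be the convex hull of the $2^n$ points $w^\pi$ given by

$$w^\pi_v=\begin{cases}\pi_{|v|+1},&v\text{ is a prefix of }\pi,\\0,&\text{otherwise},\end{cases}\qquad w^\pi_{(\sigma,l)}=(y_{j(\sigma,\pi)})_l.$$

Write $\sigma_{<i}$ for the first $i-1$ signs of $\sigma$. Then

$$w^\pi_{\sigma_{<i}}=\sigma_iF_{i,j(\sigma,\pi)}.\tag{9}$$

*The adversary.* Draw independent uniform signs $\xi_t$ before play. Use $n$ epochs of $b=\lfloor T/n\rfloor$ rounds, followed by zero gradients. In epoch $i$, present

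$$g_t=\tfrac12\,\xi_t\,e_{\sigma_{<i}}.$$

Let $\sigma_i=-1$ if the signs in epoch $i$ have a nonnegative sum, and $\sigma_i=1$ otherwise.

The sign $\xi_t$ is independent of $(w_t,\sigma_{<i})$, so the learner's expected loss is zero. In each epoch, $w^\sigma$ has loss $-\frac12|\sum_t\xi_t|$. The expected regret is therefore at least

$$\frac n2\sqrt{b/2}\ge\frac14\sqrt{nT}.$$

*Admissibility.* Using the final string $\sigma$, define for $t$ in epoch $i$

$$L_t=\tfrac12\,\xi_t\sigma_i\sum_{l=1}^r(x_i)_l\,e_{(\sigma,l)},\qquad S_t=g_t-L_t.$$

All $L_t$ lie in one $r$-dimensional coordinate subspace. Each $S_t$ is $(k+1)$-sparse, with entries at most $T$ in magnitude. By (9), with $j=j(\sigma,\pi)$,

$$|\langle S_t,w^\pi\rangle|=\tfrac12|F_{ij}-\langle x_i,y_j\rangle|\le\frac\delta2,\qquad|\langle L_t,w^\pi\rangle|\le\frac{1+\delta}2\le1.$$

Every realization is thus admissible. Averaging gives a fixed hard sequence for each learner. $\square$

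### A.6 Proof of Theorem 1 (Upper Bound)

Parts (a) and (b) follow from Lemma 3 and Lemma 4(a,b) with $D=rs$. The case $s=1$ is contained in the case $s=2$.

For the first bound in (c), we may assume $s\le\sqrt r$, since otherwise the second bound is smaller. Use Lemma 4(c) with $k=s-1$, $D=rs$ and $q=\lfloor r^{1/k}\rfloor$. It gives

$$M=O(s^2r^{2-1/k}\log T),\qquad\kappa=O\big(s\,r^{(1-1/k)/2}\sqrt{\log T}\big),$$

and Lemma 3 gives the claim.

For the second bound, list the values of each $L_t$ at the vertices and equip the span of these vectors with John's norm. Apply the selection procedure (8) with $U=\sqrt r$ and $\theta=1/T$. It selects $|B|=O(r\log T)$ rounds. For $t\notin B$, there are coefficients on earlier members of $B$ with

$$\Big|g_t-\sum_\tau a_\tau g_\tau\Big|_{\mathcal W}\le\frac1T+\Big|S_t-\sum_\tau a_\tau S_\tau\Big|_{\mathcal W}\le\frac1T+\big(1+\sqrt{|B|}\big)\varepsilon.$$

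Apply Lemma 2 to the rules $V_t=\mathrm{span}\{g_\tau:\tau\in B,\ \tau\le t\}$, one for each possible $B$. This gives $\alpha=O(\log T)$ and $\beta=O(\sqrt{r\log T})$. $\square$

### A.7 Proof of Theorem 2 (Small Sparsity)

Put $p=\lfloor r/k\rfloor$ and $n=2kmp$. Then $p\ge(4k^2m)^{2h+1}$ and $mr\le n\le2mr\le r^2$. Let $\delta=1/(h+1)$ if $k=2$, and $\delta=(k-1)^{-h}$ if $k\ge3$.

*A hypergraph of large girth.* Take $k$ parts of $p$ vertices. Draw $2n$ hyperedges independently, each with one uniform vertex in each part. In the bipartite incidence graph, a cycle of length $2l$ consists of $l$ hyperedges and $l$ vertices. Each of its hyperedges must contain two specified vertices. The expected number of cycles of length at most $4h+2$ is therefore at most

$$\sum_{l=2}^{2h+1}(2n)^l(kp)^lp^{-2l}\le2(4k^2m)^{2h+1}\le n.$$

Choose an outcome with at most $n$ such cycles. Delete a hyperedge from each, and then delete more until exactly $n$ remain. Sort these by their vertex in the first part, and let $x_1,\dots,x_n\in\{0,1\}^r$ be their incidence vectors.

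*Approximating a column of $F$.* For $j=n+1$, let $y_j$ be the indicator of the first part. This gives the all-ones column exactly.

For $j\le n$, let $o$ be the first-part vertex of hyperedge $j$. Let $y'$ be the indicator of the first-part vertices that precede $o$. The remainder

$$f_i=F_{ij}-\langle x_i,y'\rangle$$

lies in $[-1,1]$ and vanishes unless hyperedge $i$ contains $o$.

Set $c_0=1$ and $c_{h+1}=0$. For $1\le l\le h$, set

$$c_l=\begin{cases}1-l/(h+1),&k=2,\\(k-1)^{-l},&k\ge3.\end{cases}$$

In both cases, $|c_l-(k-1)c_{l+1}|\le\delta$ for $0\le l\le h$.

By the girth condition, every node of the incidence graph within distance $2h+1$ of $o$ has a unique shortest path from $o$. Suppose that a vertex $v$ is at distance $2l$, where $1\le l\le h$, and that its path starts with hyperedge $i$. Set

$$y''_v=(-1)^{l-1}c_lf_i.$$

Set $y''$ to zero elsewhere, including at $o$.

A hyperedge at distance $2l+1$, where $0\le l\le h$, has one vertex at distance $2l$ and $k-1$ vertices at distance $2l+2$. Suppose that its path starts with hyperedge $i$.

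- If $l=0$, its inner product with $y''$ is $(k-1)c_1f_i$, and its target is $f_i$.
- If $l\ge1$, its inner product is $\pm(c_l-(k-1)c_{l+1})f_i$, and its target is zero.

Each error is at most $\delta$. All farther hyperedges have inner product and target zero. Thus $y_j=y'+y''$ approximates column $j$ within $\delta$, and $\|y_j\|_\infty\le2\le n$.

*Conclusion.* By Lemma 5, an achievable pair satisfies

$$\frac14\le\alpha\sqrt{\frac rn}+\frac{\beta\delta}2\le\frac\alpha{\sqrt m}+\frac{\beta\delta}2.$$

One of the last two terms is at least $1/8$. $\square$

### A.8 Proof of Theorem 3 (Large Sparsity)

Lemma 5 with $n=r$, zero vectors and $\delta=1$ gives $\rho\ge1/6$ for every $s\ge1$.

Now put $n=r^2$, $b=\lceil\log_2(n+1)\rceil+1$ and $Q=\min\{\sqrt r,(s-1)/b\}$. It suffices to show that $\rho\ge Q/(12b^3)$. By the preceding paragraph, we may assume $Q\ge2b^3$. Choose a prime $q\in[Q/2,Q]$ and put $\delta=b^3/q\le1$.

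The set $[2^{b-1}]$ has fewer than $2^b$ dyadic intervals. Assign to them distinct polynomials over $\mathbb F_q$ of degree less than $b$. Let $\phi(I)\in\{0,1\}^{q^2}$ be the indicator of the graph of the polynomial assigned to $I$. Then $\langle\phi(I),\phi(I)\rangle=q$, and distinct intervals have inner product less than $b$.

Row $i$ of $F$ can be written as $F_{ij}=\sum_Ic_{iI}\mathbf 1[j\in I]$, with at most $b$ nonzero coefficients, each equal to $\pm1$. Define

$$x_i=\frac1q\sum_Ic_{iI}\,\phi(I),\qquad y_j=\sum_{I\ni j}\phi(I).$$

Each $j$ lies in $b$ intervals, so $|\langle x_i,y_j\rangle-F_{ij}|\le b^3/q=\delta$. The dimension is $q^2\le r$, and the sparsity of $x_i$ is at most $bq\le s-1$. Also $\|x_i\|_\infty\|y_j\|_\infty\le b^2/q\le1$. Since $\delta\ge r^{-1/2}$, Lemma 5 gives

$$\tfrac14\le\rho\,(r^{-1/2}+\delta/2)\le\tfrac32\rho\,\delta.$$

Hence $\rho\ge q/(6b^3)\ge Q/(12b^3)$. $\square$

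### A.9 Proof of Corollary 4 (Threshold)

For the upper bound, use Theorem 1(b) with $h=\lfloor\log T\rfloor$, for which $r^{1/(2h)}\le e$.

For the lower bound at $s=3$, use Theorem 2 with $m=h^2$. The condition $r\ge2(16h^2)^{2h+1}$ permits $h=\Omega(\log r/\log\log r)$, and the theorem gives $\rho\ge h/8$.

For $4\le s\le r$ and $r\ge3^{25}$, put

$$k=\min\{s-1,\lfloor r^{1/25}\rfloor\}\ge3,\qquad u=\sqrt{\frac{\log r}{\log k}}\ge5,\qquad h=\Big\lfloor\frac{u-3}2\Big\rfloor\ge\frac u7.$$

With $m=k^{2h}$, we have $k(4k^2m)^{2h+1}\le k^{(2h+3)^2}\le r$. Apply Theorem 2 at sparsity $k+1\le s$. Since $k-1\ge\sqrt k$,

$$\rho\ge\tfrac18(k-1)^h\ge\tfrac18\exp\Big(\tfrac1{14}\sqrt{\log r\log k}\Big).$$

Finally, $\log k=\Omega(\log s)$. At $T=r^2$, this lower bound eventually exceeds every fixed power of $\log T$. $\square$

### A.10 Proof of Corollary 5 (Moderate Dimension)

Take $B_0$ and $J_0$ as in Section A.3, and let

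$$V_t=\mathrm{span}\{g_\tau:\tau\in B_0,\ \tau\le t\}+\mathbb R^{J_0}.$$

This space contains $L_\tau=g_\tau-S_\tau$ for every $\tau\in B_0$ with $\tau\le t$. It therefore contains $L_t$, so $g_t$ lies within $\varepsilon$ of it. Its dimension is at most $r+rs$, and there are at most $(T+1)^r(d+1)^{rs}$ choices of $(B_0,J_0)$. Lemma 2 completes the proof. $\square$
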